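# Efficient Dimension Bounds for Reflection-invariant Kernels Are Not Even Quasi-polynomially Tight, Unless NP ⊆ QP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doliwa, Kallweit and Simon used the Fourier spectrum of a Boolean function $f$ on $n$ bits to bound the margin and the dimension of any reflection-invariant kernel that represents $f$. The best margin can be computed from the truth table in polynomial time. We show that, under standard complexity assumptions, the best dimension $d_{inv}(f)$, also known as the threshold density of $f$, cannot even be estimated roughly. There is an absolute constant $\gamma>0$ with the following property. Unless NP has subexponential algorithms, no deterministic algorithm running in time quasi-polynomial in the length of the full truth table distinguishes $d_{inv}(f)\le n^{O(\log n)}$ from $d_{inv}(f)\ge 2^{n^\gamma}$. Unless NP has quasi-polynomial algorithms, the same holds for $2^{n^\varepsilon}$ versus $2^{n^\gamma}$, for every $0<\varepsilon<\gamma$. Under either assumption, no efficiently computable refinement of the spectral bound determines the dimension up to a quasi-polynomial.

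## 1 Introduction

A kernel on the Boolean cube is reflection-invariant if flipping a bit in both arguments preserves its value. Polynomial, Gaussian and ANOVA kernels are examples. Doliwa, Kallweit and Simon [7] proved that such a kernel achieves average margin at most $\|\hat f\|_\infty$ for a function $f$, and that it needs dimension at least $\|\hat f\|_\infty^{-1}$ to represent $f$. They sharpened the dimension bound by taking further Fourier coefficients into account. They also pointed out that their bounds can be estimated before any learning takes place.

How far can bounds of this kind be improved? For margins, nothing is left to do: the bound on the average margin is exact, and the best guaranteed margin is the value of a linear program. The smallest dimension $d_{inv}(f)$ equals the least number of monomials in a polynomial that sign-represents $f$. One would like an efficiently computable lower bound that is always polynomially related to it. We show that this is too much to ask, even if the bound may use the whole truth table and time $2^{n^{O(1)}}$.

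Let QP denote deterministic quasi-polynomial time, and let $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{m^\delta})$. For an absolute constant $\gamma>0$, we prove the following about deterministic algorithms with running time $2^{n^{O(1)}}$.

- If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, every lower bound on $d_{inv}$ computed by such an algorithm is at most $n^{O(\log n)}$ on infinitely many functions whose true dimension is at least $2^{n^\gamma}$.
- If $\mathrm{NP}\not\subseteq\mathrm{QP}$, no lower bound computed by such an algorithm is quasi-polynomially related to $d_{inv}$.

Both statements come from one unconditional reduction. Its functions are total. We have not optimized $\gamma$, which is small.

The closest earlier work is as follows. Amaldi and Kann [2] showed that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, the sparsest solution of an arbitrary linear system of size $N$ cannot be approximated within $2^{\log^{1-\varepsilon}N}$. In our problem the features are fixed in advance and every point of the cube is labelled. Algorithms for this case in low dimensions appear in [21]. Minimization from a full truth table is NP-hard for DNF formulas (see [1]) and for OR-AND-MOD circuits [12], but for DNF a greedy algorithm is within a factor $O(n)$ of the optimum. Strong inapproximability is known when the function is partial [11] or an oracle is part of the input [13]. The usual cryptographic argument [19] does not apply here, because the spectral bound, which goes back to Bruck [5], distinguishes functions of small dimension from random ones.

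A hardness *factor* that depends only on the input length does not settle our question. Even a factor $2^{\Omega(n)}$ would be compatible with an efficient bound $B$ satisfying $B\le d_{inv}\le B^2$. We are not aware of an earlier result that excludes a polynomial relation of this kind.

The proof borrows several ideas. We use the selector of Krause and Pudlák [17] and the growth argument of Beigel [3]. We hide a computation by secret sharing, in the manner of private circuits [15] and of zero-knowledge proofs from multiparty computation [14]. Marx [18] used hashing to create large gaps for monotone circuits. Our recursive decoding from short lists resembles the hash trees in [4, 16], and isolating one point of a signed pseudo-solution is also a step in [9].

Section 2 fixes the notation. Section 3 gives a general way to turn a labelling problem into a total Boolean function. Section 4 constructs certificates of unsatisfiability, and Section 5 uses them to analyze one particular labelling problem. Section 6 derives the main results, and Section 7 lists open problems.

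## 2 Definitions and Notations

### 2.1 Fourier-expansion, Dimension and Margins

We identify the cube with $\mathbb F_2^n$ and put $\chi_a(x)=(-1)^{\langle a,x\rangle}$. The *terms* of a real function $P=\sum_a\hat P(a)\chi_a$ are the summands with $\hat P(a)\ne0$. The *weight* of a linear combination is the sum of the absolute values of its coefficients. The unit vectors are $e_1,e_2,\dots$, the bracket $[\,\cdot\,]$ is the truth value of a statement, and logarithms are binary.

A kernel $K$ is reflection-invariant if $K(x+a,y+a)=K(x,y)$ for all $x,y,a$. Let $\Phi$ be its feature map. A vector $w$ in the span of the features has margin $f(x)\langle w,\Phi(x)\rangle/(\|w\|\,\|\Phi(x)\|)$ at $x$. As in [7], $d_{inv}(f)$ is the smallest dimension in which some reflection-invariant kernel makes all margins positive. The best average margin and the best guaranteed margin are $\overline\mu_{inv}(f)$ and $\mu_{inv}(f)$.

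The first lemma is routine. The quantity in its last formula is the polynomial margin of [6].

**Lemma 1** *The number $d_{inv}(f)$ is the least number of terms of a function $P$ with $fP>0$ everywhere. Moreover,*
$$\overline\mu_{inv}(f)=\|\hat f\|_\infty,\qquad \mu_{inv}(f)=\max_{\|\hat P\|_1\le1}\ \min_x f(x)P(x).$$

**Proof:** By [7, Lemma 16], the reflection-invariant kernels are the functions $\sum_a\lambda_a\chi_a(x)\chi_a(y)$ with all $\lambda_a\ge0$. The dimension is the number of positive $\lambda_a$. The functions $P=\langle w,\Phi(\cdot)\rangle$ form the span of the corresponding characters. This proves the first claim. By the Cauchy–Schwarz inequality,
$$\|w\|^2\|\Phi(x)\|^2=\Big(\sum_{\lambda_a>0}\hat P(a)^2/\lambda_a\Big)\Big(\sum_a\lambda_a\Big)\ge\|\hat P\|_1^2,$$
with equality for $\lambda_a=|\hat P(a)|$. Both formulas follow. ∎

In particular, adding dummy variables does not change $d_{inv}$.

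### 2.2 Two Facts about Polynomials

**Lemma 2** *Let $Q$ be a real polynomial of degree at most $d$, and let $\mathcal B$ be a finite set of vectors. Suppose that $|Q|\le M$ on all sums of at most $d$ vectors from $\mathcal B$, with repetitions and the empty sum allowed. Then $|Q|\le M(2\Lambda+2)^d$ on every linear combination of $\mathcal B$ of weight at most $\Lambda$.*

**Proof:** Newton's formula, with a multi-index $\kappa$ and forward differences along the vectors of $\mathcal B$, gives
$$Q\Big(\sum_v\beta_vv\Big)=\sum_{|\kappa|\le d}(\Delta^\kappa Q)(0)\prod_v\binom{\beta_v}{\kappa_v}.$$
Each difference has absolute value at most $2^dM$. The number $|\binom{\beta}{j}|$ is at most the coefficient of $t^j$ in $(1-t)^{-|\beta|}$. Hence the absolute values of the products sum to at most $\binom{\Lambda+d}{d}\le(\Lambda+1)^d$. ∎

The next fact is a standard consequence of Markov's inequality, as in [8].

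**Lemma 3** *If a univariate polynomial $g$ of degree at most $d$ satisfies $g(0)g(1)<0$, then $|g(t)|\ge2|g(0)|$ for some $t\in\{1,\dots,5d^2\}$.*

**Proof:** Let $\mu$ be the maximum of $|g|$ on the integers of $[0,5d^2]$, and let $D$ be the maximum of $|g'|$ on that interval. Then $D\ge|g(0)|$, and $|g|\le\mu+D/2$ on the interval. Markov's inequality gives $D\le\frac25(\mu+D/2)$, so $\mu\ge2D$. ∎

## 3 A General Embedding into Total Functions

A *labelling problem* consists of two objects.

- A function $\pi:\mathbb F_2^b\to\{0,1,2,\dots\}$. Its zeros are called *letters*, and a tuple $s=(s_1,\dots,s_k)$ of letters is called a *context*.
- A NAND circuit whose inputs are $s$, one bit encoding a sign $y$, and some witness bits.

A context $s$ *has label* $y$ if the circuit accepts $(s,y)$ for some witness. A real function $G$ on $(\mathbb F_2^b)^k$ *respects the labels* if $yG(s)>0$ whenever the context $s$ has label $y$.

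We want a total function whose sparse representations correspond to functions that respect the labels. The variables that make the function total must not reveal the label or the witness.

**Lemma 4** *Consider a labelling problem whose circuit has $T$ inputs and gates in total, and let $d\ge2$. There is a total function $f$ on $O(d^2T)$ variables with the following properties.*

1. *If $\sum_tF(s_t)$ respects the labels, and $F$ and $\pi$ have at most $A$ terms each, then $d_{inv}(f)=O(d^2T+kA)$.*
2. *If $d_{inv}(f)<2^d$, then some $G$ with fewer than $2^d$ terms respects the labels, and each of its terms depends on fewer than $d$ of the $s_t$.*

*A value of $f$ can be computed in time polynomial in $d$ and $T$, with $k$ evaluations of $\pi$.*

**Proof:** Let $\omega\in\mathbb F_2^T$ list the values of all inputs and gates. It is an accepting computation if and only if it satisfies $T+1$ or fewer equations
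$$A_e(\omega)B_e(\omega)+C_e(\omega)=1, \tag{1}$$
where $A_e,B_e,C_e$ are linear forms over $\mathbb F_2$.

*The construction.* We first define a function $f_0$ on $d+k$ blocks of variables. For $1\le i\le d$, the block $V_i$ contains a vector $\omega^i\in\mathbb F_2^T$ and bits $r^e_{ij},\bar r^e_{ji}$ for all $e$ and all $j\ne i$. For $1\le t\le k$, the block $Z_t$ contains strings $s_t^1,\dots,s_t^d\in\mathbb F_2^b$. Put $\omega=\sum_i\omega^i$ and $s_t=\sum_is_t^i$. We impose the conditions
$$r^e_{ij}+\bar r^e_{ij}=A_e(\omega^i)B_e(\omega^j)\qquad(i\ne j), \tag{2}$$
$$A_e(\omega^i)B_e(\omega^i)+C_e(\omega^i)+\sum_{j\ne i}(r^e_{ij}+\bar r^e_{ji})=[i=1], \tag{3}$$
$$s_t^i=\text{the part of }\omega^i\text{ that belongs to the input }s_t, \tag{4}$$
and $\pi(s_t)=0$ for all $t$. If all conditions hold, $f_0$ is the sign $y$ recorded in $\omega$. Otherwise $f_0=1$.

Given (2), the sum of the $d$ equations (3) is equation (1). So whenever all conditions hold, $s$ is a context with label $y$.

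To obtain $f$, replace each block by two copies and a selector bit. Apply $f_0$ to the selected copies.

*Proof of 1.* Let $R$ be the number of violated scalar equations among (2)–(4), plus $\sum_t\pi(s_t)$. For a sufficiently large number $\Theta$, the function $\sum_tF(s_t)+\Theta R$ has the sign of $f_0$ everywhere.

Each scalar equation depends on at most three parities, so it contributes at most eight terms. In total there are $O(d^2T+kA)$ terms, and each involves at most two blocks. A character of a selected copy has at most four terms as a function of the selector and the two copies. Passing to $f$ therefore costs a factor of at most $16$.

*Proof of 2.* Let $fP>0$, where $P$ has fewer than $2^d$ terms. Fix the selectors at random and average over the unselected copies. A term that involves the copies of $j$ blocks survives with probability at most $2^{-j}$. For some choice of the selectors we obtain a function $P_0$ with $f_0P_0>0$ whose terms each involve fewer than $d$ blocks.

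Fix an accepting computation $\omega$ whose input $s$ is a context. Average $P_0$ over all solutions of (2)–(4) with $\sum_i\omega^i=\omega$. We compute this average term by term.

A given term misses some block $V_{i^*}$. Let $\mathcal U$ be the set of tuples $(V_i)_{i\ne i^*}$ satisfying those equations (2) and (3) that do not involve $V_{i^*}$. This set does not depend on $\omega$. It is nonempty, because the bit $r^e_{ii^*}$ can be chosen to satisfy (3) for $i$.

Every element of $\mathcal U$ extends to exactly one solution with sum $\omega$. Indeed, the sum determines $\omega^{i^*}$, the equations (2) determine the rest of $V_{i^*}$, and (4) determines the $Z_t$. Equation (3) for $i^*$ then follows from (1). Thus the tuple $(V_i)_{i\ne i^*}$ is uniform on $\mathcal U$, whatever $\omega$ is.

Substitute $s_t^{i^*}=s_t+\sum_{i\ne i^*}s_t^i$ and use (4). The term becomes a function of $(V_i)_{i\ne i^*}$ times a character of $s$. This character depends only on those $s_t$ for which the term involves $Z_t$. The average is therefore a constant, independent of $\omega$, times that character. Summing over the terms gives $G$. It respects the labels because $f_0$ equals $y$ on all points over which we averaged. ∎

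## 4 Certificates of Unsatisfiability

We reduce from positive 1-in-3-SAT, which is NP-complete [20]. An instance has $m$ variables and a set of clauses, each consisting of three distinct variables. An assignment $x\in\mathbb F_2^m$ satisfies a clause $C$ if exactly one of these variables is $1$. The function
$$\psi_C=\sum_{i\in C}\chi_{e_i}-1$$
vanishes on the assignments that satisfy $C$, and has absolute value at least $2$ on all others.

From now on, $m$ is a sufficiently large power of two, and $d$ is an integer with $\log m\le d\le m$. All implied constants are absolute. Put
$$\ell=3d,\qquad L=2^\ell,\qquad\Gamma=2^{2\ell^2}.$$

### 4.1 Hashing and Interpolation

**Lemma 5** *In time polynomial in $m$ one can construct a family $\mathcal H$ of $m^{O(1)}$ linear maps $\mathbb F_2^m\to\mathbb F_2^\lambda$, with $\lambda=O(d\log m)$, such that the following holds. For every $X\subseteq\mathbb F_2^m$ with $|X|\le L$, some $h\in\mathcal H$ satisfies $|h(X)|\ge\frac34|X|$.*

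**Proof:** Let $q$ be the power of two in $[4m\ell,8m\ell)$. Construct an irreducible polynomial $E$ of degree $m$ over $\mathbb F_q$ [22]. For a polynomial $g$ of degree less than $m$ and for $\eta\in\mathbb F_q$, put
$$h_\eta(g)=\big((g^{2^i}\bmod E)(\eta)\big)_{0\le i<\ell}.$$
Guruswami, Umans and Vadhan [10, Theorem 3.3, with $h=2$] prove that every set $X$ of at most $2^\ell$ such polynomials satisfies
$$\sum_\eta|h_\eta(X)|\ge(q-(m-1)\ell)\,|X|.$$
The maps are $\mathbb F_2$-linear, since squaring is. Restrict them to polynomials with coefficients in $\mathbb F_2$. ∎

We add the $m$ maps $x\mapsto(x_i,0,\dots,0)$ to $\mathcal H$.

For a dyadic interval $I$ of coordinates, let $x_I$ be $x$ with all coordinates outside $I$ set to zero. A *word on $I$* is a map $w(x)=h(x_I)$ with $h\in\mathcal H$. There are $m^{O(1)}$ words. Note that $\chi_u(w(x))=\chi_{w^\top u}(x)$. Define
$$\Xi_I=\{w^\top u:\ w\text{ a word on }I,\ u\in\mathbb F_2^\lambda\}.$$
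This set contains $0$ and all $e_i$ with $i\in I$. If $I_0,I_1$ are the halves of $I$, every $\xi\in\Xi_I$ is the sum of $\xi_{I_0}\in\Xi_{I_0}$ and $\xi_{I_1}\in\Xi_{I_1}$. Let $\Xi^t$ be the set of sums of $t$ vectors from $\bigcup_I\Xi_I$.

Call a function on $\mathbb F_2^m$ *simple on $I$* if it is a combination of weight at most $\Gamma$ of characters $\chi_\xi$ with $\xi\in\Xi_I$. For example, $[w(x)=\alpha]$ is such a combination of weight at most $1$ for every word $w$ on $I$.

**Lemma 6** *Let $X$ be a set of fewer than $L$ vectors supported on $I$. Every $g:X\to[-1,1]$ agrees on $X$ with a function that is simple on $I$.*

**Proof:** We show by induction on $i\le\ell$ that weight $W_i=(L+1)^i-1$ suffices when $|X|<2^i$. The case $i=0$ is empty.

Take $h$ from Lemma 5. Let $X'$ consist of the elements of $X$ that share their hash value with another element. Then $|X'|\le|X|/2$. Interpolate $g$ on $X'$ by a function $\phi$ of weight at most $W_{i-1}$, and add
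$$\sum_{a\in X\setminus X'}(g(a)-\phi(a))\,[h(x_I)=h(a)].$$
The result agrees with $g$ on $X$. Its weight is at most $W_{i-1}+L(1+W_{i-1})=W_i$. Finally, $W_\ell\le\Gamma$. ∎

### 4.2 Certificates Relative to a Short List

For a list $S\subseteq\mathbb F_2^\lambda$ and a word $w$, put $\nu_w(x)=[w(x)\notin S]$. The next lemma says that an unsatisfiable instance has a refutation involving only $O(\log m)$ words at a time, once the values of all words are confined to a short list.

**Lemma 7** *There is an integer $p=O(\log m)$, depending only on $m$, with the following property. If the instance is unsatisfiable and $|S|\le L/2$, then the constant function $1$ on $\mathbb F_2^m$ is a combination of weight at most $\Gamma^p$ of functions*
$$\chi_\xi\,\psi_C\qquad\text{and}\qquad\chi_\xi\,\nu_w,$$
*where $\xi\in\Xi^{p-1}$, $C$ is a clause, and $w$ is a word.*

**Proof:** Write $g\equiv_tg'$ if $g-g'$ is a combination of weight at most $\Gamma^t$ of functions $\chi_\xi\nu_w$ with $\xi\in\Xi^t$. Each of the following operations turns congruences $\equiv_t$ into a congruence $\equiv_{t+1}$:

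- multiplying both sides by a simple function;
- taking a linear combination of congruences of weight at most $\Gamma$.

Let $X_I$ be the set of vectors $a$ supported on $I$ with $h(a)\in S$ for all $h\in\mathcal H$. Then $|X_I|<L$. Otherwise Lemma 5 would map some $L$ of them to at least $3L/4$ elements of $S$. By Lemma 6, for each $a\in X_I$ there is a function $\delta_a$, simple on $I$, with $\delta_a(a')=[a=a']$ for all $a'\in X_I$.

We claim that, if $|I|=2^j$, then for some $t=O(j+1)$,
$$\sum_{a\in X_I}\delta_a\equiv_t1,\qquad \chi_\xi\delta_a\equiv_t\chi_\xi(a)\,\delta_a\quad(a\in X_I,\ \xi\in\Xi_I). \tag{5}$$
We use induction on $j$. Each induction step consists of a constant number of rounds of the two operations. It therefore raises $t$ by an absolute constant, and we omit the subscript.

First we find a set $Y$ of at most $L^2$ vectors supported on $I$, and functions $\eta_a$ for $a\in Y$, such that
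$$\sum_{a\in Y}\eta_a\equiv1,\qquad\chi_\xi\eta_a\equiv\chi_\xi(a)\,\eta_a\quad(\xi\in\Xi_I). \tag{6}$$
If $I=\{i\}$, take $Y=\{0,e_i\}$ and $\eta_a=[x_i=a_i]$. Then (6) holds with equality.

Otherwise take $Y=X_{I_0}+X_{I_1}$ and $\eta_{a_0+a_1}=\delta_{a_0}\delta_{a_1}$, with the functions belonging to the two halves. The first part of (6) follows by summing over $a_0$ and then over $a_1$. For the second part, write
$$\chi_\xi\,\eta_{a_0+a_1}=(\chi_{\xi_{I_0}}\delta_{a_0})(\chi_{\xi_{I_1}}\delta_{a_1})$$
and apply (5) to one factor after the other.

By linearity, (6) gives $\phi\eta_a\equiv\phi(a)\eta_a$ for every $\phi$ that is simple on $I$. If $a\in Y\setminus X_I$, some word $w$ on $I$ has $\nu_w(a)=1$. The function $\nu_w$ is simple on $I$, and $\eta_a$ is a product of at most two simple functions. Hence
$$\eta_a\equiv\nu_w\eta_a\equiv0.$$
Put $\eta_a=0$ for $a\in X_I\setminus Y$. Then $\sum_{a\in X_I}\eta_a\equiv1$, and for every $a\in X_I$,
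$$\delta_a\equiv\sum_{a'\in X_I}\delta_a\eta_{a'}\equiv\sum_{a'\in X_I}\delta_a(a')\,\eta_{a'}=\eta_a.$$
Replacing $\eta_a$ by $\delta_a$ proves (5).

Now let $I$ be the whole set of coordinates. Each $a\in X_I$ violates some clause $C_a$. By (5), we have $\psi_{C_a}\delta_a\equiv\psi_{C_a}(a)\delta_a$. Thus, for some $t=O(\log m)$,
$$1\equiv_t\sum_{a\in X_I}\frac{\delta_a\,\psi_{C_a}}{\psi_{C_a}(a)}.$$
The right-hand side is a combination of weight at most $L\Gamma$ of functions $\chi_\xi\psi_C$ with $\xi\in\Xi^1$. The lemma follows with $p=t+2$. ∎

## 5 A Labelling Problem for 1-in-3-SAT

### 5.1 Letters, Packets and Labels

Put $H=d^7$ and $k=5d^4+5d$. A *point* is a tuple
$$z=(l;\ w_1,\dots,w_p;\ u_1,\dots,u_p).$$
Here $l\in\{1,\dots,H\}$ is its *level*, the $w_i$ are words, and $u_i\in\mathbb F_2^\lambda$. Its *form* is $\xi(z)=\sum_iw_i^\top u_i$. Every vector in $\Xi^p$ is the form of a point of each level. For each $l$, let $o_l$ be the point of level $l$ in which every $w_i$ is the first word and every $u_i$ is zero.

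An *equation* is a list of signed points of a common level, of one of two kinds:

- $(+,z),(-,z')$ with $\xi(z)=\xi(z')$;
- $(+,z_1),(+,z_2),(+,z_3),(-,z)$ with $\xi(z_j)=\xi(z)+e_{i_j}$ for $j=1,2,3$, where $\{i_1,i_2,i_3\}$ is a clause.

The letters are the signed points, the equations, and a blank. An equation is a single letter, distinct from the signed points that it lists. We group letters into *packets*.

- A *null packet* is either an equation alone, or an equation together with the signed points that it lists.
- A *root packet* of level $l$ and sign $\sigma$ is the single letter $(\sigma,o_l)$.

A context of $k$ letters has label $y$ if its non-blank letters can be partitioned into packets so that there is at least one root packet, and all root packets of the highest occurring level have sign $y$.

We encode a letter by a *body* and a *header*. The body holds the vectors $u_i$ of up to four points. The header holds everything else, including the clause. Unused fields are zero, and the blank is the zero string. The header has $\theta=O(p\log m)=O(\log^2m)$ bits, and the total length $b$ is $d^{O(1)}$.

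For a fixed header, either no body gives a letter, or the bodies that do are the solutions of at most $3m+b$ affine equations over $\mathbb F_2$. Let $\pi$ be $1$ in the first case and the number of violated equations in the second. The indicator of a header has $2^\theta$ terms, so $\pi$ has at most
$$4^\theta(3m+b+1)=2^{O(\log^2m)}$$
terms.

The circuit receives the partition into packets as its witness, and only compares fields of the letters. It can be constructed in time $d^{O(1)}$, and so has size $d^{O(1)}$. The dependence on the clauses and the hash functions lies entirely in $\pi$.

**Lemma 8** *If the instance is satisfiable, there is a function $F$ with at most $4^\theta$ terms such that $\sum_tF(s_t)$ respects the labels.*

**Proof:** Let $x$ be a satisfying assignment. On a signed point of level $l$, put
$$F(\sigma,z)=\sigma k^l\chi_{\xi(z)}(x)=\sigma k^l\prod_{i=1}^p\chi_{w_i(x)}(u_i).$$
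Use the same formula for all strings with such a header, and put $F=0$ for all other headers. For each header, $F$ is a multiple of one character of the body. This gives the bound on the number of terms.

The values of $F$ on a null packet sum to zero. A root packet contributes $\sigma k^l$. One root packet of the highest level outweighs all those of lower levels, of which there are fewer than $k$. ∎

### 5.2 Unsatisfiable Instances

Let $\Sigma$ be the set of non-blank letters. We identify a letter with its unit vector in $\mathbb R^\Sigma$, and a packet with the sum of its letters. The *count vector* of a context is the sum of its non-blank letters.

**Lemma 9** *Suppose that the instance is unsatisfiable and that $G$ is as in part 2 of Lemma 4. Then there are a polynomial $Q$ on $\mathbb R^\Sigma$ of degree at most $d$ and a subspace $U$ with the following properties.*

1. *$yQ(N)>0$ if $N$ is the count vector of a context with label $y$.*
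2. *$Q(N+v)=Q(N)$ for all $N\in\mathbb R^\Sigma$ and $v\in U$.*
3. *Every root packet is the sum of a vector in $U$ and a combination of null packets of weight at most $\Gamma^{p+1}$.*

**Proof:** Average $G$ over all permutations of the $k$ positions. The result still respects the labels.

A term of $G$ is a multiple of $\prod_{i=1}^j\phi_i(s_{t_i})$, where $j<d$ and the $\phi_i$ are characters. Its average is a multiple of the sum of this product over all distinct $t_1,\dots,t_j$. By inclusion–exclusion, that sum is a polynomial of degree at most $j$ in the quantities $\sum_t\phi(s_t)$, where $\phi$ is a product of some of the $\phi_i$. Altogether, fewer than $4^d$ characters $\phi$ occur.

Since the blank is the zero string, a context with count vector $N$ satisfies
$$\sum_t\phi(s_t)=k+\sum_{s\in\Sigma}N_s(\phi(s)-1).$$
So the average of $G$ is a polynomial $Q(N)$ of degree at most $d$. Let $U$ be the common kernel of the linear forms $\sum_sN_s(\phi(s)-1)$. Properties 1 and 2 hold.

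Each occurring $\phi$ acts as a character $\chi_\alpha$ on the field that holds the last vector $u_p$ of a signed point. Let $S$ consist of $0$ and these $\alpha$. Then $|S|\le4^d\le L/2$, so Lemma 7 applies.

Fix a level $l$. On the span of the signed points of level $l$, define a linear map $\rho$ by
$$\rho(\sigma,z)=\sigma\chi_{\xi(z)}.$$
We lift both kinds of functions in Lemma 7 through $\rho$.

The function $\chi_\xi\psi_C$ is the image of the sum of the four signed points of an equation. This sum is the difference of two null packets.

For $\chi_\xi\nu_w$, write $\xi=\sum_{i<p}w_i^\top u_i$ and put
$$z_u=(l;\ w_1,\dots,w_{p-1},w;\ u_1,\dots,u_{p-1},u).$$
Let $\nu(\alpha)=[\alpha\notin S]$ on $\mathbb F_2^\lambda$, and define $v=\sum_u\hat\nu(u)\,(+,z_u)$. Then $\rho(v)=\chi_\xi\nu_w$ and $\|v\|_1\le|S|+1\le L$. For an occurring $\phi$ with associated vector $\alpha\in S$,
$$\sum_sv_s\phi(s)=\pm\sum_u\hat\nu(u)\chi_\alpha(u)=\pm\nu(\alpha)=0.$$
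Likewise $\sum_sv_s=\nu(0)=0$. Hence $v\in U$.

A root packet of level $l$ has image $\pm1$. By Lemma 7, it is therefore the sum of three vectors: one in $U$, a combination of null packets of weight at most $2\Gamma^p$, and a vector $v'\in\ker\rho$ with $\|v'\|_1\le1+L\Gamma^p$.

It remains to express $v'$ by null packets. For each form $\xi$, fix a point $z_\xi$ of level $l$ with that form. Write $D(z,z')=(+,z)+(-,z')$. If $\xi(z)=\xi$, then
$$(-,z)=D(z_\xi,z)-(+,z_\xi),\qquad (+,z)=D(z,z_\xi)-D(z_\xi,z_\xi)+(+,z_\xi).$$
Substitute these identities into $v'$. The remaining multiples of $(+,z_\xi)$ cancel, because their total coefficient is the coefficient of $\chi_\xi$ in $\rho(v')=0$. Each $D$ that occurs is the difference of two null packets. The total weight on null packets is thus at most
$$2\Gamma^p+4(1+L\Gamma^p)\le\Gamma^{p+1}.\qquad∎$$

**Lemma 10** *If the instance is unsatisfiable, no function $G$ as in part 2 of Lemma 4 exists.*

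**Proof:** Suppose otherwise, and take $Q$ from Lemma 9. For $0\le l\le H$, let $\mathcal B_l$ consist of all null packets and all root packets of level at most $l$. Let $M_l$ be the maximum of $|Q|$ on sums of at most $d$ members of $\mathcal B_l$. A single root packet, padded with blanks, has a label. Hence $M_H>0$.

By Lemma 9, a sum of at most $d$ packets is, modulo $U$, a combination of null packets of weight at most $d\Gamma^{p+1}$. Lemma 2 gives
$$M_H\le(2d\Gamma^{p+1}+2)^dM_0\le2^{O(d^4)}M_0. \tag{7}$$
Here we used $\log\Gamma=O(d^2)$ and $p=O(\log m)=O(d)$. In particular, all $M_l$ are positive.

On the other hand, we claim that
$$M_{l+d^2}\ge2M_l\qquad(0\le l\le H-d^2). \tag{8}$$
Start with a sum $N_0$ of at most $d$ members of $\mathcal B_l$ such that $|Q(N_0)|=M_l$. For $i=1,\dots,d^2$, let $r_i$ be the root packet of level $l+i$ whose sign is opposite to that of $Q(N_{i-1})$. We shall put $N_i=N_{i-1}+t_ir_i$ with $1\le t_i\le5d^2$.

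For every $t\in\{1,\dots,5d^2\}$, the vector $N_{i-1}+tr_i$ counts at most $5d+5d^4=k$ letters. It is therefore the count vector of a context whose label is the sign of $r_i$. So the polynomial $g(t)=Q(N_{i-1}+tr_i)$ satisfies $g(0)g(1)<0$. By Lemma 3, we can choose $t_i$ such that $|Q(N_i)|\ge2|Q(N_{i-1})|$.

The final vector is a sum of at most $k$ members of $\mathcal B_{l+d^2}$. Lemma 2 now yields
$$2^{d^2}M_l\le|Q(N_{d^2})|\le(2k+2)^dM_{l+d^2}.$$
Since $k=O(d^4)$ and $d$ is large, (8) follows.

Applying (8) a total of $H/d^2=d^5$ times gives $M_H\ge2^{d^5}M_0$. This contradicts (7). ∎

## 6 Limits of Efficient Dimension Bounds

Combining the preceding sections gives the reduction.

**Theorem 11** *There are an absolute integer constant $c\ge1$ and a deterministic algorithm with the following property. The input is a positive 1-in-3-SAT instance on $m$ variables, where $m$ is a sufficiently large power of two, and an integer $d$ with $\log m\le d\le m$. In time $2^nm^{O(1)}$, where $n=d^c$, the algorithm outputs the truth table of a function $f:\{-1,1\}^n\to\{-1,1\}$ such that*

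- *$d_{inv}(f)\le2^{c\log^2m}$ if the instance is satisfiable;*
- *$d_{inv}(f)\ge2^d$ if it is not.*

**Proof:** Apply Lemma 4 to the labelling problem of Section 5. The resulting function has $d^{O(1)}$ variables. Add dummy variables to reach $n=d^c$. Each value is computable in time $m^{O(1)}$.

The upper bound follows from Lemma 8, the bound on the number of terms of $\pi$, and part 1 of Lemma 4. The lower bound follows from Lemma 10 and part 2 of Lemma 4. ∎

Put $\gamma=1/c$. Below, every algorithm is deterministic and receives the full truth table of $f$.

**Theorem 12** *Let $a\ge1$ be a constant.*

1. *If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, there is a constant $c'$ such that no algorithm with running time $2^{O(n^a)}$ distinguishes $d_{inv}(f)\le n^{c'\log n}$ from $d_{inv}(f)\ge2^{n^\gamma}$.*
2. *If $\mathrm{NP}\not\subseteq\mathrm{QP}$ and $0<\varepsilon<\gamma$, no algorithm with running time $2^{O(n^a)}$ distinguishes $d_{inv}(f)\le2^{n^\varepsilon}$ from $d_{inv}(f)\ge2^{n^\gamma}$.*

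**Proof:** We may pad $m$ to a power of two with unused variables. In Theorem 11 we have $2^d=2^{n^\gamma}$.

For 1, the assumption and NP-completeness give a $\delta\in(0,1)$ such that positive 1-in-3-SAT cannot be decided in time $2^{O(m^\delta)}$. Choose $d=\lceil m^{\delta/(ac)}\rceil$. Then $n^a=O(m^\delta)$ and $\log m\le(a/\delta)\log n$. With $c'=ca^2/\delta^2$, a distinguishing algorithm would decide the instance in time $2^{O(m^\delta)}$.

For 2, choose $d=(\log m)^j$ with an integer $j\ge3/(c\varepsilon)$. Then $c\log^2m\le n^\varepsilon$ for large $m$. A distinguishing algorithm would decide the instance in quasi-polynomial time. ∎

Call a rational-valued function $B(f)\ge1$ *efficient* if it can be computed from the truth table in time $2^{n^{O(1)}}$. The dimension bounds of [7, Corollaries 23 and 24] are efficient. So is any bound given by a linear program with rational data that can be written down in time $2^{n^{O(1)}}$.

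**Corollary 13** *Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, and let $B$ be efficient.*

1. *If $B\le d_{inv}$ on all functions, then for infinitely many $n$ there is an $f$ with*
$$B(f)\le n^{O(\log n)}\qquad\text{and}\qquad d_{inv}(f)\ge2^{n^\gamma}.$$
2. *If $B\ge d_{inv}$ on all functions, then for infinitely many $n$ there is an $f$ with*
$$d_{inv}(f)\le n^{O(\log n)}\qquad\text{and}\qquad B(f)\ge2^{n^\gamma}.$$

*The implied constants may depend on $B$.*

**Proof:** Otherwise, for all large $n$, comparing $B(f)$ with $n^{c'\log n}$ in case 1, or with $2^{n^\gamma}$ in case 2, would solve the problem in part 1 of Theorem 12. ∎

**Corollary 14** *Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. There are no efficient $B$ and constant $j\ge1$ such that all Boolean functions satisfy*
$$B(f)\le d_{inv}(f)\le2^{(\log(2nB(f)))^j}.$$

**Proof:** Choose $0<\varepsilon<\gamma/j$. If $d_{inv}(f)\le2^{n^\varepsilon}$, then $B(f)\le2^{n^\varepsilon}$. If $d_{inv}(f)\ge2^{n^\gamma}$, then $\log(2nB(f))\ge n^{\gamma/j}$, so $B(f)>2^{n^\varepsilon}$ for large $n$. This contradicts part 2 of Theorem 12. ∎

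The threshold $n^{O(\log n)}$ in Theorem 12 cannot be replaced by one fixed polynomial for all $a$. Indeed, whether $d_{inv}(f)\le s$ can be decided in time $2^{O(ns)}$, by solving a linear program for each set of $s$ characters.

## 7 Open Problems

Our exponent $\gamma$ is small because a context has many positions and its verification is secret-shared. Is it hard to distinguish dimension $2^{n^\varepsilon}$ from dimension $2^{n^{1-\varepsilon}}$, or from $2^{\Omega(n)}$?

The quasi-polynomial bound for satisfiable instances comes from the $O(\log m)$ words in Lemma 7. A certificate with a constant number of words would give polynomial dimension. The brute-force algorithm above leaves room for this when the distinguishing algorithm must run in time $2^{O(n)}$.

Finally, the lower bound in [7] passes through the smallest dimension of an arbitrary arrangement for the matrix $(f(x+y))_{x,y}$. Our proof uses the Fourier structure of invariant kernels and gives no lower bound for arbitrary arrangements. Does Theorem 12 hold for that parameter as well?

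## References

[1] E. Allender, L. Hellerstein, P. McCabe, T. Pitassi, and M. Saks. Minimizing disjunctive normal form formulas and AC⁰ circuits given a truth table. *SIAM Journal on Computing*, 38(1), 2008.

[2] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209, 1998.

[3] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4, 1994.

[4] N. Bitansky, Y. T. Kalai, and O. Paneth. Multi-collision resistance: a paradigm for keyless hash functions. In *STOC*, 2018.

[5] J. Bruck. Harmonic analysis of polynomial threshold functions. *SIAM Journal on Discrete Mathematics*, 3(2), 1990.

[6] A. Chattopadhyay and N. S. Mande. Dual polynomials and communication complexity of XOR functions. arXiv:1704.02537, 2017.

[7] T. Doliwa, M. Kallweit, and H. U. Simon. Dimension and margin bounds for reflection-invariant kernels. In *COLT*, 2008.

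[8] H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, 86, 1964.

[9] V. Guruswami, X. Ren, and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

[10] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

[11] S. Hirahara. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022.

[12] S. Hirahara, I. C. Oliveira, and R. Santhanam. NP-hardness of minimum circuit size problem for OR-AND-MOD circuits. In *CCC*, 2018.

[13] Y. Huang, R. Ilango, and H. Ren. NP-hardness of approximating meta-complexity: a cryptographic approach. In *STOC*, 2023.

[14] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Zero-knowledge from secure multiparty computation. In *STOC*, 2007.

[15] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: securing hardware against probing attacks. In *CRYPTO*, 2003.

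[16] I. Komargodski, M. Naor, and E. Yogev. Collision resistant hashing for paranoids: dealing with multiple collisions. In *EUROCRYPT*, 2018.

[17] M. Krause and P. Pudlák. On the computational power of depth-2 circuits with threshold and modulo gates. *Theoretical Computer Science*, 174, 1997.

[18] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79(1), 2013.

[19] A. A. Razborov and S. Rudich. Natural proofs. *Journal of Computer and System Sciences*, 55(1), 1997.

[20] T. J. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.

[21] C. E. Sezener and E. Oztop. Minimal sign representation of Boolean functions: algorithms and exact results for low dimensions. *Neural Computation*, 27, 2015.

[22] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54, 1990.
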